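# A Sharp Threshold for Linear Disentanglement of Style and Content in Contrastive Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-processing methods such as PISCO remove style from a pre-trained representation with a linear map. Their guarantees assume that style and content enter the representation linearly. We determine when pre-training produces this structure. We study global minimizers, at sufficient width, of the population InfoNCE loss with a learned bias and a norm penalty $\gamma$. The data are any injective function of independent, independently augmented factors, whose distributions are arbitrary up to regularity conditions.

Suppose the maximal correlations between views satisfy $\rho_i+\rho_j\le1+\gamma$ for every two factors. Then each minimizer is an orthogonal sum of one code per factor, and PISCO recovers exactly the encoder that retraining with randomized styles would give. The threshold is sharp. For finite factors that are either kept or redrawn, crossing it in the presence of many weakly preserved styles makes every linear function of the representation asymptotically uncorrelated with content. Replacing the norm penalty by an alignment penalty restores the orthogonal sum at all correlations below one.

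## 1 Introduction

The styles that a representation ought to ignore are often known only after it has been trained. One can then retrain with new augmentations, or edit the frozen features. Ngweta et al. (2023) showed that editing can be very cheap: their method, PISCO, projects out the directions along which features move when a style is manipulated. It provably separates style from content if the features are a left-invertible linear function of the latent factors. This leaves two questions. When does pre-training deliver such features? And is anything lost by not retraining?

The usual argument for linearity is an exact fit. If the logits equal the log density ratio of a positive pair, then the structure of that ratio passes to the features. This gives linear identifiability for von Mises–Fisher pairs and related families (Zimmermann et al., 2021; Matthes et al., 2023; Rusak et al., 2025). It also gives additive embeddings of independent attributes (Gittens et al., 2017; Trager et al., 2024; Korchinski et al., 2025). Closest to our work, Trager et al. characterize additivity by conditional independence in the fitted model, and note that their account leaves out training and regularization. Other results give linearity for Gaussian latents under a Gaussian constraint on the embedding (Klindt et al., 2026), or derive it from the premise that probes generalize compositionally (Uselis et al., 2026).

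A regularized encoder does not fit the density ratio, and independence in the data need not survive in the fit. With deterministic balanced labels, for example, regularized cross-entropy yields a regular simplex (Zhu et al., 2021), which is not additive even if the label is a pair of independent attributes. Nor can one count on style being discarded, as it is under perfect alignment (von Kügelgen et al., 2021). Trained encoders keep partially preserved factors (Gilligan-Lee et al., 2026), and are only partly additive (Uselis et al., 2026).

We show that one number per factor governs the outcome: its maximal correlation $\rho_j$ across the two views. We work with population losses and unrestricted encoders of sufficient width. The factors are independent and independently augmented, and the loss has a learned bias. Our contributions are the following.

- **Post-processing equals retraining below a threshold.** With a norm penalty $\gamma$, if $\rho_i+\rho_j\le1+\gamma$ for all $i\ne j$, the optimal encoder is an orthogonal sum of factor codes and PISCO reproduces retraining. No parametric form is needed. For Gaussian latents, even dependent ones, we obtain a necessary and sufficient condition for the assumption behind PISCO.
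- **Above the threshold, content is bound to style.** With many independent, identically distributed styles that are retained but weakly preserved, linear probes can see only content whose correlation lies below a threshold. Exactly preserved content becomes invisible to them, although it remains nonlinearly decodable.
- **The failure comes from the regularizer.** With an alignment penalty in its place, the orthogonal sum is optimal whenever all $\rho_j<1$.
- **Other objectives have such a threshold.** For symmetric latent spaces, the norm-penalty results transfer to normalized InfoNCE at a matching temperature. For softmax models with separate input and output embeddings on finite spaces, the worst-case threshold is $\rho_i+\rho_j=1-\gamma$ when $\gamma<1/2$.

The proofs use the link between contrastive learning and entropic optimal transport (Shi et al., 2023). They also use the convex reformulation of norm penalties (Srebro et al., 2004), which Dupuy et al. (2019) applied to transport models. The new steps are an operator inequality that makes the dual constraint tensorize, and an entropy argument that identifies the optimum when tensorization fails.

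## 2 Problem formulation

Let $z=(z_0,\dots,z_m)$ have law $\mu$ on a standard Borel space. The observation is $x=g(z)$ for a measurable injection $g$. Because the encoder is unrestricted, we write it directly as a square-integrable function $f(z)\in\mathbb R^{d'}$.

A positive pair $(z,z')$ has law $P$. We identify any symmetric coupling $R$ of $\mu$ with the self-adjoint contraction on $L^2(\mu)$ defined by $\langle u,Rv\rangle=\mathbb E_R[u(z)v(z')]$. Operators act on vector-valued functions coordinatewise, and $L^2_0$ denotes the centered functions.

**Assumption 2.1.**

1. $P=P_0\otimes\dots\otimes P_m$, where $P_j$ is a symmetric coupling of the law $\mu_j$ of $z_j$.
2. Each $P_j$ is positive semidefinite and has a square-integrable density with respect to $\mu_j\otimes\mu_j$.

Positive semidefiniteness holds whenever the two views are conditionally i.i.d. given a source image. A factor may be a vector with dependent coordinates. Since $g$ is arbitrary, the visible style may also depend on content, with $z_j$ as its exogenous part. Exactly preserved content is allowed if it takes finitely many values.

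The *view correlation* of a nonzero $u\in L^2_0$ is $\operatorname{corr}(u)=\langle u,Pu\rangle/\|u\|^2$. Its maximum over functions of $z_j$ is the *maximal correlation* $\rho_j$. A simple example is a *keep-or-redraw* factor: $z_j$ is finite, and $z_j'$ equals $z_j$ with probability $\rho_j$ and is otherwise an independent draw. Every centered function of such a factor has view correlation $\rho_j$.

With a bias $b\in L^1(\mu)$ and an independent negative $z^-\sim\mu$, the population InfoNCE loss is

$$\ell(f,b)=-\mathbb E_P\big[f(z)^\top f(z')+b(z')\big]+\mathbb E_z\log\mathbb E_{z^-}e^{f(z)^\top f(z^-)+b(z^-)}.$$

The bias is the usual softmax bias; Matthes et al. (2023) use similar terms for non-uniform marginals. We minimize

$$\mathcal L(f)=\inf_b\ell(f,b)+\gamma\,\mathbb E\|f(z)\|^2+\frac\eta2\,\mathbb E_P\|f(z)-f(z')\|^2.\tag{1}$$

The first penalty is the stand-in for weight decay in unconstrained-features models. The second increases the weight on alignment (Wang & Isola, 2020). Throughout, $\gamma,\eta\ge0$ and $\gamma+\eta(1-\max_j\rho_j)>0$.

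Translating $f$ changes only the norm penalty, so we take encoders to be centered. An encoder is *optimal* if it minimizes (1) over all widths, and $\mathcal L^\star$ denotes the minimum. The two penalties enter through the affine function

$$t(p)=p-\gamma-\eta(1-p).$$

**Proposition 2.2.** There is an encoder $f^\star$, with $k<\infty$ linearly independent coordinates, such that the optimal encoders are exactly the maps $Uf^\star$ with $U^\top U=I_k$. The width $k$ is at most the number of eigenvalues $p$ of $P$ on $L^2_0$ with $t(p)\ge0$. Moreover, $k=0$ if and only if $t(\max_j\rho_j)\le0$.

Thus, at any width $d'\ge k$, the global minimizers are the optimal encoders.

**Definition 2.3.** The *code* $f_j^\star(z_j)\in\mathbb R^{k_j}$ is the encoder of Proposition 2.2 for $P_j$ alone. Factor $j$ is *retained* if $k_j\ge1$. In that case $\hat\rho_j\le\rho_j$ denotes the largest view correlation of a linear function of $f_j^\star$. An encoder is *additive* if it has the form $\sum_j\phi_j(z_j)$.

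## 3 PISCO and retraining

After pre-training, a user designates a set $S$ of factors as styles. We compare two ways of removing them.

**Post-processing.** Draw $n$ independent samples $z^i\sim\mu$. For each $j\in S$, form $z^{i,(j)}$ by redrawing coordinate $j$ from $\mu_j$. Let $\Pi_n$ be the orthogonal projector onto the complement of

$$\operatorname{span}\{f(z^i)-f(z^{i,(j)}):i\le n,\ j\in S\}.$$

With its regularization parameter at infinity, as in the analysis of Ngweta et al., PISCO returns the leading principal components of $\Pi_nf$.

**Retraining.** Replace $P_j$ by $\mu_j\otimes\mu_j$ for each $j\in S$, so that the augmentations randomize these styles. Then minimize (1) again.

Retraining can produce any function of the data, whereas post-processing is confined to the linear span of the existing features.

## 4 Theory

All results concerning (1) are under Assumption 2.1, and all proofs are in Appendix A.

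### 4.1 The linear regime

The optimal model reproduces the view correlation $p$ of each of its features, shrunk to $t(p)$. An additive encoder with features of correlations $p$ and $r$ therefore gives their product the correlation $t(p)t(r)$. If this falls short of $t(pr)$, it pays to add the product as a new feature. This suggests the quantity

$$\Delta(p,r)=t(p)_+\,t(r)_+-t(pr).$$

**Theorem 4.1 (Linear entanglement).**

**(a)** If $\Delta(\rho_i,\rho_j)\ge0$ for all $i\ne j$, the optimal encoders are exactly

$$f(z)=\sum_{j=0}^mU_jf_j^\star(z_j),\qquad\text{where }[U_0,\dots,U_m]\text{ has orthonormal columns}.\tag{2}$$

**(b)** If $\Delta_{\min}=\min_{i\ne j}\Delta(\rho_i,\rho_j)>0$, every centered encoder, of any width, satisfies

$$\mathbb E\Big\|f-\sum_j\mathbb E[f\mid z_j]\Big\|^2\le\frac{1+\gamma+\eta}{(\gamma+\eta)\Delta_{\min}}\big(\mathcal L(f)-\mathcal L^\star\big).$$

**(c)** Conversely, if an optimal encoder is additive, then it has the form (2), and $\Delta(\hat\rho_i,\hat\rho_j)\ge0$ for all retained $i\ne j$.

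Equation (2) is the linear model of Ngweta et al., with each factor replaced by its code. A code can be nonlinear and lossy, but it does not depend on the other factors. The constant in (b) has no explicit dependence on the number of factors, their dimensions or the width.

**Corollary 4.2 (The two penalties).**

1. If $\eta=0$, the condition in (a) is
$$\rho_i+\rho_j\le1+\gamma\qquad\text{for all }i\ne j.\tag{3}$$
For keep-or-redraw factors, (3) is also necessary for an optimal encoder to be additive.
2. If $\gamma=0$, $\eta>0$ and all $\rho_j<1$, the condition in (a) always holds.

The norm penalty discards factors with $\rho_j\le\gamma$, and the alignment penalty discards those with $\rho_j\le\eta/(1+\eta)$. Both give encoders of finite width, but only the norm penalty can make them non-additive.

**Corollary 4.3 (Post-processing equals retraining).** Suppose the condition in Theorem 4.1(a) holds, $f$ is optimal, and $S$ is any set of factors. Almost surely, for all large $n$,

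$$\Pi_nf=\sum_{j\notin S}U_jf_j^\star(z_j),$$

and this is an optimal encoder for the retraining problem. PISCO with $\sum_{j\notin S}k_j$ components returns it in an orthonormal basis.

One pre-training run therefore serves every later choice of styles. For Gaussian latents, we can also decide when the features are linear in $z$ itself.

**Corollary 4.4 (Dependent Gaussian latents).** Let $(z,z')$ be centered and jointly Gaussian. Suppose both have covariance $\Sigma\succ0$, and their cross-covariance $\Gamma$ is symmetric with $0\preceq\Gamma\prec\Sigma$. Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme eigenvalues of $\Sigma^{-1}\Gamma$. The optimal encoders have the form $Az$ with $A$ left-invertible if and only if

- $\gamma<\rho_{\min}$ and $\rho_{\max}\le(1+\gamma)/2$, in the case $\eta=0$;
- $\rho_{\min}>\eta/(1+\eta)$, in the case $\gamma=0$.

### 4.2 Binding of content to style

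A non-additive encoder might still contain content linearly, alongside its product features. The next result shows that, with many styles, this fails for exactly the content that augmentations preserve best.

Let $\eta=0$. Let the content $c=z_0$ have pair law $P_C$, and let the $m$ styles each have pair law $P_S$. Write $f^{(m)}$ for an optimal encoder. For a centered function $\varphi(c)$ of unit variance, let $R_m^2(\varphi)$ be the fraction of its variance explained by the best linear function of $f^{(m)}$.

**Theorem 4.5 (Binding).** Suppose $\gamma<\rho_S\le(1+\gamma)/2$, and put $\theta=1+\gamma-\hat\rho_S$. Then $\theta<1$, and there is a finite-dimensional space $V$ of centered content functions, all with view correlation at most $\theta$, such that

$$\limsup_{m\to\infty}R_m^2(\varphi)\le\|\operatorname{proj}_V\varphi\|^2\qquad\text{for every }\varphi.$$

Furthermore:

**(a)** If $\operatorname{corr}(\varphi)>\theta$, then $\limsup_mR_m^2(\varphi)<1$.

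**(b)** If $\varphi$ is exactly preserved, meaning $\operatorname{corr}(\varphi)=1$, then $R_m^2(\varphi)\to0$.

**(c)** If every nonzero centered content function has view correlation above $\theta$, then $R_m^2(\varphi)\to0$ for all $\varphi$.

The content is nevertheless present. For every $m$, the variance of $\mathbb E[\varphi\mid f^{(m)}]$ is at least $\operatorname{corr}(\varphi)-\gamma$, and in case (b) it tends to one.

The hypothesis on $\rho_S$ says that the styles are retained, and that they would be encoded additively in the absence of content. Combining the two theorems gives an all-or-nothing transition at the boundary of (3).

**Corollary 4.6.** Let $\eta=0$. Let the content be uniform and keep-or-redraw with correlation $p>\gamma$. Let the styles be identically distributed and keep-or-redraw with correlation $r$, where $\gamma<r\le(1+\gamma)/2$.

- If $p+r\le1+\gamma$, then $R_m^2(\varphi)=1$ for every $m$ and $\varphi$, and PISCO reproduces retraining.
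- If $p+r>1+\gamma$, then $R_m^2(\varphi)\to0$ for every $\varphi$.

In both cases, every $\varphi$ is a linear function of the retrained encoder.

### 4.3 Other pre-training objectives

The standard InfoNCE loss has no bias or penalty. At temperature $\tau$ it is $\ell(h/\sqrt\tau,0)$, minimized over maps $h$ into a unit sphere. It agrees with (1) when the latent space is symmetric, as for products of spheres, tori and uniform finite sets with invariant augmentations.

**Proposition 4.7.** Suppose a group of measurable bijections preserves $P$ and acts ergodically on the latent space. Let $\eta=0$, $0<\gamma<\max_j\rho_j$ and $\tau=1/\mathbb E\|f^\star\|^2$. At any width $d'\ge k$, the minimizers of the standard loss at temperature $\tau$ are exactly the maps $\sqrt\tau\,Uf^\star$ with $U^\top U=I_k$.

Supervised classifiers and two-tower models use separate embeddings $f(x)$ and $h(y)$. Let $(x,y)$ have law $P=\bigotimes_jP_j$, where each $P_j$ is an arbitrary law on a finite set $\mathcal X_j\times\mathcal Y_j$ with maximal correlation $\rho_j$. For $\gamma>0$, consider softmax cross-entropy with logits $f(x)^\top h(y)+b(y)$, plus the penalty $\frac\gamma2(\mathbb E\|f\|^2+\mathbb E\|h\|^2)$. We again minimize over $b$ and over all widths.

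**Theorem 4.8.** Suppose $\rho_i+\rho_j\le1-\gamma$ whenever $i\ne j$ and $\rho_i,\rho_j>\gamma$. Then the optimal pairs are exactly

$$f=\sum_jU_jf_j^\star(x_j),\qquad h=\sum_jU_jh_j^\star(y_j),$$

where $(f_j^\star,h_j^\star)$ is a minimal-width optimum for $P_j$ and $[U_0,\dots,U_m]$ has orthonormal columns.

Conversely, let $\gamma<1/2$, and let $\rho_1,\rho_2>\gamma$ satisfy $\rho_1+\rho_2>1-\gamma$. There are two factors, with maximal correlations at most $\rho_1$ and $\rho_2$, for which no optimal $f$ is additive.

Deterministic labels have $\rho_j=1$. Neural collapse and additive embeddings thus arise from the same objective, on opposite sides of this threshold.

### 4.4 A synthetic example

The binary model can be solved exactly. Let $c\in\{\pm1\}$ and $s\in\{\pm1\}^m$ be uniform, with view correlation $p$ for $c$ and $r$ for each $s_j$. For $0\le q<1$, define

$$a_+(q)=\frac{(1+p)r-2\gamma}{1+q},\qquad a_-(q)=\frac{(1-p)r}{1-q},\qquad \Lambda(q)=\log\frac{1-a_-(q)^2}{1-a_+(q)^2}.$$

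**Proposition 4.9.** Let $\eta=0$, $r^2\le\gamma<r$ and $p+r>1+\gamma$. Up to an isometry, the optimal encoder is

$$f(c,s)=\big(\sqrt{w_0}\,c,\ \sqrt{w_1}\,s,\ \sqrt{w_2}\,cs\big),\qquad w_0\ge0,\quad w_1,w_2>0.$$

Moreover, $w_0=0$ if and only if $m\ge4\operatorname{artanh}(p-\gamma)/\Lambda(p-\gamma)$.

Once $w_0=0$, we have $\mathbb E[f\mid c]=0$, and every style-invariant linear post-processing is identically zero. Yet $c$ is proportional to the product of two coordinates of $f$.

Take $\gamma=0.1$ and $r=0.3$. At $p=0.8$, PISCO recovers $c$ for every $m$. Making the content *more* reliable, with $p=0.9$, removes it from the linear span for all $m\ge216$. By Proposition 4.7, the encoder at $m=216$, once normalized, also minimizes the standard loss at $\tau\approx0.022$.

## 5 Conclusion

For independent factors, linear entanglement follows from the pre-training objective when the views are not too strongly correlated, and linear post-processing then loses nothing against retraining. Beyond a sharp threshold, a norm penalty can make the optimal encoder store content only through its products with style. An alignment penalty avoids this without knowledge of the factors.

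These statements concern global minimizers of population losses at sufficient width. Narrow encoders and training dynamics may behave differently, and Theorem 4.1(b) applies to them only when their excess loss is small. Exact results for dependent non-Gaussian factors, and for bias-free losses without symmetry, remain open.

## A Supplementary proofs

Write $I(R)=\mathrm{KL}(R\,\|\,\mu\otimes\mu)$ and $K_f(z,z')=f(z)^\top f(z')$. In operator inequalities, a scalar denotes that multiple of the identity. Under Assumption 2.1, $P$ is compact and $I(P)<\infty$.

For symmetric couplings $R,R'$ and a bounded function $u$, interpolation between $L^1$ and $L^\infty$ gives

$$\|(R-R')u\|_2^2\le2\|u\|_\infty^2\,\|R-R'\|_1,\tag{4}$$

where $\|\cdot\|_1$ is the total variation norm. Couplings are contractions and bounded functions are dense in $L^2$. Hence $\|R_n-R_n'\|_1\to0$ implies $\|(R_n-R_n')u\|_2\to0$ for every fixed $u\in L^2$.

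### A.1 Proof of Proposition 2.2

We use one standard fact (Csiszár, 1975; Nutz, 2021, Section 4). For a nonnegative cost $C\in L^1(\mu\otimes\mu)$, there are $\alpha,\alpha'\in L^1(\mu)$ such that $e^{\alpha(z)+\alpha'(z')-C(z,z')}$ is the density of a coupling of $\mu$ with itself.

Taking $C=\frac12\|f(z)-f(z')\|^2$ gives a coupling $Q_f$ with density $e^{K_f(z,z')+a(z)+a'(z')}$, where $a,a'\in L^1$. Put $\Phi(f)=-\mathbb Ea-\mathbb Ea'$. For every coupling $R$ with $I(R)<\infty$, expanding the divergence gives

$$\Phi(f)=\mathbb E_RK_f-I(R)+\mathrm{KL}(R\,\|\,Q_f).\tag{5}$$

Thus $Q_f$ is the unique maximizer of $\mathbb E_RK_f-I(R)$, and the only coupling with a density of this form. It is therefore symmetric, and we may take $a'=a$.

The operator $Q_f$ is positive semidefinite. To see this, expand $e^{K_f}$ in a power series and test on functions supported where $f$ and $a$ are bounded. Such functions are dense.

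By Jensen's inequality,

$$\log\mathbb E_{z'}e^{K_f(z,z')+b(z')}\ge-a(z)+\mathbb E_{Q_f}\big[b(z')-a(z')\mid z\big],$$

with equality for $b=a$. So $b=a$ attains the infimum in (1), and

$$\mathcal L(f)=\Phi(f)-\langle f,t(P)f\rangle.\tag{6}$$

Call a centered encoder $f^\star$ *certified* if, with $Q=Q_{f^\star}$ and $M=Q-t(P)$,

$$M\succeq0\qquad\text{and}\qquad Mf^\star=0.\tag{7}$$

Since $M1=\gamma\ge0$, it suffices to check positivity on $L^2_0$.

**Lemma A.1.** Let $f^\star$ be certified. Then every centered $f$ satisfies

$$\mathcal L(f)-\mathcal L(f^\star)=\langle f,Mf\rangle+\mathrm{KL}(Q\,\|\,Q_f).\tag{8}$$

An encoder $f$ is optimal if and only if $K_f=K_{f^\star}$. Also, $I(Q)\le I(R)$ for every symmetric coupling $R\succeq t(P)$.

*Proof.* Equations (5) and (6) with $R=Q$ give

$$\mathcal L(f)=\langle f,Mf\rangle-I(Q)+\mathrm{KL}(Q\,\|\,Q_f).$$

Hence $\mathcal L(f^\star)=-I(Q)$, and (8) follows.

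If the right side of (8) vanishes, then $Q_f=Q$. So $K_f-K_{f^\star}$ is a function of $z$ plus a function of $z'$. Both kernels are centered in each argument, so they coincide. Conversely, $\mathcal L$ depends on $f$ only through its Gram kernel.

Finally, for $R\succeq t(P)$ with $I(R)<\infty$, (5) and (6) give $-I(Q)=\mathcal L(f^\star)\ge-I(R)$. ∎

**Lemma A.2.** A certified encoder exists with width at most $N$, the number of eigenvalues $p$ of $P$ on $L^2_0$ with $t(p)\ge0$.

*Proof.* We follow the rank-deficiency argument of low-rank semidefinite optimization (Journée et al., 2010). The number $N$ is finite because $P$ is compact and $t(0)<0$. Fix the width $N+1$.

Taking $R=P$ in (5) gives, for centered $f$,

$$\mathcal L(f)\ge\big(\gamma+\eta(1-\max_j\rho_j)\big)\|f\|^2-I(P).$$

So minimizing sequences are bounded. The function $\Phi$ is the supremum of $\langle f,Rf\rangle-I(R)$ over positive semidefinite couplings, and is thus weakly lower semicontinuous. So is $-\langle f,t(P)f\rangle$, by compactness of $P$. A minimizer $f$ therefore exists. Put $Q=Q_f$ and $M=Q-t(P)$.

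Consider a perturbation with $K_{f_\varepsilon}=K_f+\varepsilon H+\varepsilon^2H'$, where $H$ and $H'$ are finite sums of products $u(z)v(z')$ of $L^2$ functions. Write $Q_\varepsilon=Q_{f_\varepsilon}$. By (5),

$$\mathbb E_Q[K_{f_\varepsilon}-K_f]\le\Phi(f_\varepsilon)-\Phi(f)=\mathbb E_{Q_\varepsilon}[K_{f_\varepsilon}-K_f]-\mathrm{KL}(Q_\varepsilon\,\|\,Q).$$

Hence $\mathrm{KL}(Q_\varepsilon\|Q)=O(\varepsilon)$. Pinsker's inequality and (4) then show that $\Phi(f_\varepsilon)$ has right derivative $\mathbb E_QH$ at zero.

Taking $f_\varepsilon=f+\varepsilon h$ for arbitrary centered $h$ gives $Mf=0$. On the span of the coordinates of $f$, we then have $\langle u,t(P)u\rangle=\langle u,Qu\rangle\ge0$. This span has dimension at most $N$, so after a rotation one coordinate of $f$ is zero. Replacing it by $\sqrt\varepsilon\,u$, with $u\in L^2_0$, gives $\langle u,Mu\rangle\ge0$. ∎

Rotate a certified encoder and delete its zero coordinates so that the rest are linearly independent. Then $K_f=K_{f^\star}$ is equivalent to $f=Uf^\star$ with $U^\top U=I_k$. In particular, every optimal encoder is certified.

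The zero encoder has $Q=0$ on $L^2_0$, so it is certified exactly when $t(P)\preceq0$ there. The largest eigenvalue of $P$ on $L^2_0$ is $\max_j\rho_j$. This proves the proposition. ∎

We record two consequences. First, by (7), a unit-variance linear function $u$ of $f^\star$ satisfies

$$\langle u,Qu\rangle=t(\operatorname{corr}(u)).\tag{9}$$

Second, if $k\ge1$, then $Q\ne\mu\otimes\mu$. Equation (5) with $R=\mu\otimes\mu$ gives $\Phi(f^\star)\ge0$, so $\langle f^\star,Qf^\star\rangle\ge I(Q)>0$. Applying this to a single factor shows that $t(\hat\rho_j)>0$ for every retained factor.

### A.2 Proof of Theorem 4.1

The main step is the following inequality. It requires no commutativity between $P_j$ and $Q_j$. Put $\beta=1+\eta$ and $\kappa=\gamma+\eta$, so that $t(p)=\beta p-\kappa$.

**Lemma A.3 (Tensorization).** For $j=1,2$, let $P_j,Q_j$ be self-adjoint operators with

$$0\preceq P_j\preceq\rho_j\le1,\qquad0\preceq Q_j\preceq1,\qquad Q_j\succeq t(P_j).$$

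If $\Delta=\Delta(\rho_1,\rho_2)\ge0$, then

$$M:=Q_1\otimes Q_2-t(P_1\otimes P_2)\succeq\frac{\kappa}{1+\kappa}\,\Delta.$$

*Proof.* Write $t_j=t(\rho_j)$. If $t_1\le0$ or $t_2\le0$, then $M\succeq-t(\rho_1\rho_2)=\Delta$. So assume $t_1,t_2>0$.

Use $Q_1\succeq t(P_1)$, then $1\succeq P_1/\rho_1$, and then $Q_2\succeq t(P_2)$. The operators multiplying these three inequalities are $Q_2$, $\kappa(1-Q_2)$ and $t_1P_1/\rho_1$, all positive semidefinite. Therefore

$$\begin{aligned}
M&\succeq\beta P_1\otimes(Q_2-P_2)+\kappa\,1\otimes(1-Q_2)\\
&\succeq\rho_1^{-1}P_1\otimes\big(t_1Q_2+\kappa-\beta\rho_1P_2\big)\\
&\succeq\rho_1^{-1}P_1\otimes\big(t_1\,t(P_2)-t(\rho_1P_2)\big).
\end{aligned}$$

The function $p\mapsto t_1t(p)-t(\rho_1p)$ has slope $\beta(t_1-\rho_1)\le0$ and equals $\Delta$ at $p=\rho_2$. Hence

$$M\succeq(\Delta/\rho_1)\,P_1\otimes1.$$

Since $Q_1\otimes Q_2\succeq0$, we also have

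$$M\succeq\kappa-\beta\rho_2\,P_1\otimes1.$$

Multiply the first bound by $\beta\rho_1\rho_2$, multiply the second by $\Delta$, and add. This gives $(\beta\rho_1\rho_2+\Delta)M\succeq\kappa\Delta$. Finally, $\beta\rho_1\rho_2+\Delta=t_1t_2+\kappa\le1+\kappa$. ∎

**Parts (a) and (b).** Let $F=(f_0^\star,\dots,f_m^\star)$ be the concatenation of the codes, and put $Q_j=Q_{f_j^\star}$. The coupling $\bigotimes_jQ_j$ has a density of the required form, so it equals $Q_F$.

Decompose $L^2_0(\mu)$ into the orthogonal subspaces

$$H_A=\bigotimes_{j\in A}L_0^2(\mu_j),\qquad\emptyset\ne A\subseteq\{0,\dots,m\}.$$

The operator $M=Q_F-t(P)$ preserves each $H_A$. It acts there as $Q_A-t(P_A)$, where $Q_A=\bigotimes_{j\in A}Q_j$ and $P_A=\bigotimes_{j\in A}P_j$.

For $|A|=1$, the certificates of the codes give $M\succeq0$ on $H_A$, and they also give $MF=0$. For $|A|\ge2$, choose distinct $i,j\in A$ and note that $P_{A\setminus\{j\}}\preceq\rho_i$ on $H_{A\setminus\{j\}}$. By induction on $|A|$, Lemma A.3 gives

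$$M\succeq\frac\kappa{1+\kappa}\Delta(\rho_i,\rho_j)\qquad\text{on }H_A.$$

Thus $F$ is certified. Its coordinates are linearly independent, which proves (a). The function $f-\sum_j\mathbb E[f\mid z_j]$ is the projection of $f$ onto the blocks with $|A|\ge2$, so (8) proves (b).

**Part (c).** Let $f=\sum_j\phi_j(z_j)$ be optimal, with each $\phi_j$ centered. Let $\mathcal L_j$ be the loss for $P_j$. Use $R=\bigotimes_jQ_{\phi_j}$ in (5). Cross terms vanish by independence, so

$$\mathcal L(f)\ge\sum_j\mathcal L_j(\phi_j)\ge\sum_j\mathcal L_j(f_j^\star)=\mathcal L(F).$$

Hence $F$ is optimal and certified, and $f$ has the form (2). Choose unit-variance linear functions $u$ of $f_i^\star$ and $v$ of $f_j^\star$ attaining $\hat\rho_i$ and $\hat\rho_j$. By (9),

$$0\le\langle uv,M(uv)\rangle=t(\hat\rho_i)t(\hat\rho_j)-t(\hat\rho_i\hat\rho_j)=\Delta(\hat\rho_i,\hat\rho_j).\qquad∎$$

### A.3 Proofs of Corollaries 4.2–4.4

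**Corollary 4.2.** If $t(p),t(r)>0$, expansion gives

$$\Delta(p,r)=\eta(1+\eta)(1-p)(1-r)+\gamma\big(1+\gamma+2\eta-(1+\eta)(p+r)\big).$$

This is $\gamma(1+\gamma-p-r)$ when $\eta=0$, and it is nonnegative when $\gamma=0$.

Otherwise $\Delta(p,r)=-t(pr)\ge0$. When $\eta=0$, this case means $\min(p,r)\le\gamma$, so $p+r\le1+\gamma$ holds too.

If (3) fails for two keep-or-redraw factors, both are retained and have $\hat\rho_j=\rho_j$. Theorem 4.1(c) then excludes additivity. ∎

**Corollary 4.3.** The differences for style $j$ are $U_j$ applied to i.i.d. vectors with nonsingular second-moment matrix. Such a vector escapes any fixed proper subspace with positive probability. Almost surely, the differences therefore eventually span the range of $U_j$. This gives the formula for $\Pi_nf$. By the same argument, the empirical second-moment matrix of $\Pi_nf$ eventually has rank $\sum_{j\notin S}k_j$, so taking that many principal components only changes the basis.

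In the retraining problem, each $j\in S$ has maximal correlation zero and an empty code. Also $\Delta(0,r)=-t(0)>0$ for every $r$. Theorem 4.1(a) identifies the optimal encoders as claimed. ∎

**Corollary 4.4.** After an invertible linear change of variables, the pairs $(z_j,z_j')$ are independent and bivariate normal, with unit variances and correlations $\rho_j$ equal to the eigenvalues of $\Sigma^{-1}\Gamma$. A Gaussian coupling with correlation $s$ has eigenvalue $s^n$ on the Hermite polynomial of degree $n$. For $0<s<1$, it equals $Q_u$ with $u(z_j)=\sqrt{s/(1-s^2)}\,z_j$.

Suppose the stated condition holds, and take $s_j=t(\rho_j)>0$. For the resulting linear encoder, $M$ has eigenvalues

$$\prod_jt(\rho_j)^{n_j}-t\Big(\prod_j\rho_j^{n_j}\Big).$$

These vanish in total degree one. We have $\Delta(\rho_i,\rho_j)\ge0$ for all $i,j$, including $i=j$. Repeated use of Lemma A.3 on scalars therefore shows that the remaining eigenvalues are nonnegative. So the encoder is certified.

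Conversely, suppose $Az$ is optimal with $A$ left-invertible. It is additive, so by Theorem 4.1(c) each code is a nonzero multiple of $z_j$. Its coupling is Gaussian with some correlation $s_j>0$. In degrees one and two, (7) gives $s_j=t(\rho_j)$ and $t(\rho_j)^2\ge t(\rho_j^2)$. These are the stated conditions. ∎

### A.4 Proofs of Theorem 4.5 and Corollary 4.6

Here $t(p)=p-\gamma$. Let $f_S$ be the style code, $Q_S$ its coupling, and $q_S=e^{K_{f_S}+a_S(s)+a_S(s')}$ the density of $Q_S$. Put $r=\hat\rho_S$. We showed after (9) that $r>\gamma$, so $\theta<1$.

Let $Q^m$ be the coupling of $f^{(m)}$, and let $R_m$ be the law of $(c,c')$ under $Q^m$. Marginalizing a coupling compresses its operator, so every marginal of $Q^m$ inherits the corresponding form of $Q^m\succeq P-\gamma$.

Let $\mathcal F$ be the convex set of symmetric content couplings $R$ with $I(R)<\infty$ and

$$R\otimes Q_S^{\otimes k}\succeq P_C\otimes P_S^{\otimes k}-\gamma\qquad\text{for all }k\ge0.\tag{10}$$

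Since $2\rho_S\le1+\gamma$, the proof of Theorem 4.1(a) gives $Q_S^{\otimes k}\succeq P_S^{\otimes k}-\gamma$. Tensoring with $P_C$, and using $0\preceq P_C\preceq1$, shows that $P_C\in\mathcal F$.

**Step 1: the styles cannot move far from their own optimum.** For $R\in\mathcal F$, Lemma A.1 gives

$$I(Q^m)\le I(R)+mI(Q_S).$$

For each style $j$, the constraint on $Q^m$ and the certificate of $f_S$ give

$$\mathbb E_{Q^m}\log q_S(s_j,s_j')\ge\langle f_S,(P_S-\gamma)f_S\rangle+2\mathbb Ea_S=I(Q_S).$$

Consequently, for every $R\in\mathcal F$,

$$\begin{aligned}
\mathrm{KL}\big(Q^m\,\|\,R_m\otimes Q_S^{\otimes m}\big)
&=I(Q^m)-I(R_m)-\sum_{j=1}^m\mathbb E_{Q^m}\log q_S(s_j,s_j')\\
&\le I(R)-I(R_m).
\end{aligned}\tag{11}$$

In particular, both this divergence and $I(R_m)$ are at most $I(P_C)$.

**Step 2: limit points lie in $\mathcal F$.** Bounded entropy makes the densities of $R_m$ uniformly integrable. Every subsequence therefore has a further subsequence converging weakly in $L^1$ to a symmetric coupling $R_\infty$. Along it, $I(R_\infty)\le\liminf I(R_m)$ and $R_\infty\succeq0$.

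Fix $k\ge1$ and choose $\lfloor m/k\rfloor$ disjoint groups of $k$ styles. Conditionally on $(c,c')$, the reference measure in (11) is a product. Divergence from a product is at least the sum of the marginal divergences. For some group, the marginal of $Q^m$ on the content and that group is therefore within divergence $I(P_C)/\lfloor m/k\rfloor$ of $R_m\otimes Q_S^{\otimes k}$.

By Pinsker's inequality, these marginals converge weakly in $L^1$ to $R_\infty\otimes Q_S^{\otimes k}$. Each dominates $P_C\otimes P_S^{\otimes k}-\gamma$. Testing on bounded functions passes this inequality to the limit. The case $k=0$ follows by compression, so $R_\infty\in\mathcal F$.

**Step 3: the coupling factorizes in the limit.** By (11), $I(R_m)\le I(R)$ for all $R\in\mathcal F$. Hence $R_\infty$ minimizes $I$ on $\mathcal F$. Strict convexity makes this minimizer unique, so the whole sequence converges weakly to it.

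Taking $R=R_\infty$ in (11), and using lower semicontinuity, shows that $I(R_m)\to I(R_\infty)$ and that the divergence in (11) tends to zero. With $W_m=(R_m+R_\infty)/2$,

$$\mathrm{KL}(R_m\|W_m)+\mathrm{KL}(R_\infty\|W_m)=I(R_m)+I(R_\infty)-2I(W_m).$$

The right side tends to zero, again by lower semicontinuity. Pinsker's inequality now gives

$$\big\|Q^m-R_\infty\otimes Q_S^{\otimes m}\big\|_1\to0.\tag{12}$$

**Step 4: what linear probes can see.** Put $M^m=Q^m+\gamma-P$ and $M_\infty=R_\infty+\gamma-P_C$. Let $V$ be the kernel of $M_\infty$ among centered content functions. On $V$ we have $\langle v,P_Cv\rangle\ge\gamma\|v\|^2$, so $V$ is finite-dimensional.

By (4) and (12), $\|M^mw-M_\infty w\|\to0$ for each content function $w\in L^2$. Every unit-variance linear function $u$ of $f^{(m)}$ satisfies $M^mu=0$. Therefore

$$\sup_u|\langle u,M_\infty w\rangle|\le\|M^mw-M_\infty w\|\to0.$$

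As $w$ ranges over centered content functions, the vectors $M_\infty w$ are dense in the orthogonal complement of $V$. Since $R_m^2(\varphi)=\sup_u\langle u,\varphi\rangle^2$, we obtain

$$\limsup_mR_m^2(\varphi)\le\|\operatorname{proj}_V\varphi\|^2.$$

**Step 5: locating $V$.** Let $\psi$ be a unit-variance linear function of $f_S$ with view correlation $r$. Let $v$ be a centered unit-variance content function with view correlation $p$. Test (10), with $k=1$, on $v(c)\psi(s)$. By (9),

$$(r-\gamma)\langle v,R_\infty v\rangle\ge pr-\gamma.\tag{13}$$

If $v\in V$, then $\langle v,R_\infty v\rangle=p-\gamma$, and (13) becomes $p\le1+\gamma-r=\theta$. This proves the main assertion. In case (a) we have $\varphi\notin V$, and in case (c) we have $V=\{0\}$.

In case (b), (13) gives $\langle\varphi,R_\infty\varphi\rangle\ge1$. Since $R_\infty$ and $P_C$ are contractions, $R_\infty\varphi=P_C\varphi=\varphi$. Hence $M_\infty\varphi=\gamma\varphi$, and $\varphi$ is orthogonal to $V$.

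Finally, under $Q^m$ the conditional law of $z'$ given $z$ depends only on $f^{(m)}(z)$. So $Q^m=EQ^mE$, where $E$ is conditional expectation given $f^{(m)}$. It follows that

$$\|E\varphi\|^2\ge\langle\varphi,Q^m\varphi\rangle\ge\operatorname{corr}(\varphi)-\gamma.$$

In case (b), the middle term tends to one by (12). ∎

**Corollary 4.6.** The content code is nonzero. By Proposition 2.2, the span of its coordinates is invariant under permutations of the content values. The centered functions form an irreducible representation of the symmetric group, so this span contains all of them. This proves the claim about retraining. The first case then follows from Theorem 4.1(a) and Corollary 4.3. The second is Theorem 4.5(c), because $\hat\rho_S=r$. ∎

### A.5 Proof of Proposition 4.7

For a group element $\sigma$, the encoder $f^\star\circ\sigma$ is optimal and thus an isometric image of $f^\star$. Hence $\|f^\star\|$ and $K_{f^\star}$ are invariant. By uniqueness, so are $Q_{f^\star}$ and its potential $a$. Ergodicity makes $\|f^\star\|$ and $a$ constant. In particular, $b=0$ is an optimal bias for $f^\star$.

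For any map $h$ into a unit sphere,

$$\ell(h/\sqrt\tau,0)+\gamma/\tau\ge\mathcal L(h/\sqrt\tau)\ge\mathcal L^\star.$$

Both inequalities are equalities for $h=\sqrt\tau\,Uf^\star$. Conversely, equality forces $h$ to be centered, because $\gamma>0$, and then Proposition 2.2 gives this form. ∎

### A.6 Proof of Theorem 4.8

We discard values of probability zero and regard couplings as operators between the $L^2$ spaces of the two marginals. Centering $f$ and $h$ lowers the penalty without changing the bias-optimized cross-entropy. So we may take $K(x,y)=f(x)^\top h(y)$ to be centered in both arguments.

The nuclear norm $\|K\|_*$ is the minimum of $\frac12(\mathbb E\|f\|^2+\mathbb E\|h\|^2)$ over factorizations of $K$ (Srebro et al., 2004). The minimizers are the balanced singular value factorizations, which are unique up to a common isometry. As in (5) and (6), the problem becomes, up to a constant,

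$$\min_K\ \Phi(K)-\mathbb E_PK+\gamma\|K\|_*,\qquad\Phi(K)=\max_R\{\mathbb E_RK-I(R)\}.$$

The maximizer $Q_K$ is unique and determines the centered kernel $K$. So $\Phi$ is strictly convex on centered kernels and has gradient $Q_K$. The objective is at least $\gamma\|K\|_*-I(P)$, so it has a unique minimizer. This minimizer is characterized by

$$\|P-Q_K\|_{\mathrm{op}}\le\gamma,\qquad\mathbb E_PK-\mathbb E_{Q_K}K=\gamma\|K\|_*.\tag{14}$$

**Sufficiency.** Let $K_j$ be optimal for $P_j$, with coupling $Q_j$, and put $K=\sum_jK_j$. Then $Q_K=\bigotimes_jQ_j$. The summands have orthogonal row spaces and orthogonal column spaces, so the second condition in (14) holds.

We check the first condition on each block $H_A$. If some $j\in A$ has $\rho_j\le\gamma$, then $K_j=0$. Hence $Q_A=0$ and $\|P_A\|\le\gamma$ on this block. Otherwise we use induction on $|A|$, starting from (14) for single factors. Choose distinct $i,j\in A$, put $B=A\setminus\{j\}$, and write

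$$P_A-Q_A=(P_B-Q_B)\otimes Q_j+P_B\otimes(P_j-Q_j).$$

On centered functions, $\|Q_j\|\le\rho_j+\gamma$. The norm is therefore at most $\gamma(\rho_j+\gamma)+\rho_i\gamma\le\gamma$. So $K$ is optimal, and its balanced factorizations are the stated pairs.

**Sharpness.** Fix $p\in(\gamma,1-\gamma)$. We construct a factor for which the fitted correlation overshoots $p$ by $\gamma$.

Let $x$ be uniform on $\{\pm1\}^{1+n}$, and let $y_i=x_i\epsilon_i$ for $0\le i\le n$, with noise independent of $x$. Under the law $\pi(w,a)$, the noise has $\epsilon_0=1$ with probability $w$. The other $\epsilon_i$ are then conditionally i.i.d., with mean $a$ if $\epsilon_0=1$ and mean zero otherwise.

The characters diagonalize this coupling. The eigenvalue at $x_0$ is $2w-1$. For nonempty $A\subseteq\{1,\dots,n\}$ and $x_A=\prod_{i\in A}x_i$, the eigenvalue at both $x_A$ and $x_0x_A$ is $wa^{|A|}$.

Define $P=\pi(w,a)$ and $Q=\pi(w',a')$ by

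$$2w-1=p,\qquad wa=\gamma+\xi,\qquad2w'-1=p+\gamma,\qquad w'a'=\xi.$$

Choose $\xi>0$ so small that $\xi\le\gamma$, $\gamma+\xi\le p$ and $wa^2\le\gamma$. This is possible because $w>1/2>\gamma$. Then $P$ has maximal correlation $p$. The eigenvalue of $P-Q$ is $-\gamma$ at $x_0$, is $\gamma$ at $x_i$ and $x_0x_i$ for $i\ge1$, and lies in $[-\gamma,\gamma]$ elsewhere.

Up to a constant, the log density of $Q$ is

$$\Big[\operatorname{artanh}(p+\gamma)+\frac n4\log(1-a'^2)\Big]\epsilon_0+\frac{\operatorname{artanh}a'}2\sum_{i=1}^n(\epsilon_i+\epsilon_0\epsilon_i).$$

For large $n$ the bracket is negative. Every coefficient then has the sign of the corresponding eigenvalue of $P-Q$. So (14) holds, and $Q$ is the optimal coupling.

Now choose $p_j\in(\gamma,1-\gamma)$ with $p_j\le\rho_j$ and $p_1+p_2>1-\gamma$, and take the product of two such factors. The product of their optimal couplings violates (14), because

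$$(p_1+\gamma)(p_2+\gamma)-p_1p_2=\gamma(p_1+p_2+\gamma)>\gamma.$$

The optimal kernel is symmetric by uniqueness, so the coordinates of an optimal $f$ and $h$ span the same space. If $f$ were additive, $h$ would be too. The product-coupling argument of Theorem 4.1(c) would then make $K_1+K_2$ optimal, a contradiction. ∎

### A.7 Proof of Proposition 4.9

Put $\bar q=(pr-\gamma)/(r-\gamma)\le1$. The inequality $p+r>1+\gamma$ is equivalent to $p-\gamma<\bar q$. For $q\in[p-\gamma,\bar q)$, direct calculation gives $0\le a_-(q)<a_+(q)<1$.

Define a coupling $Q$ as follows. The pair $(c,s)$ is uniform and independent of the signs $\epsilon_0=cc'$ and $\epsilon_j=s_js_j'$. The sign $\epsilon_0$ has mean $q$. Given $\epsilon_0=\pm1$, the $\epsilon_j$ are i.i.d. with mean $a_\pm(q)$.

Up to a constant, the log density of $Q$ is

$$w_0\epsilon_0+w_1\sum_j\epsilon_j+w_2\sum_j\epsilon_0\epsilon_j,$$

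where

$$w_0(q)=\operatorname{artanh}q-\frac m4\Lambda(q),\qquad w_{1},w_2=\frac{\operatorname{artanh}a_+\pm\operatorname{artanh}a_-}{2}>0.$$

If $w_0(p-\gamma)\ge0$, take $q=p-\gamma$. Otherwise, note that $w_0(q)\to\operatorname{artanh}\bar q\in(0,\infty]$ as $q\uparrow\bar q$, and take a root $q\in(p-\gamma,\bar q)$ of $w_0$. In both cases, $Q=Q_f$ for the stated encoder.

The operator $M=Q+\gamma-P$ is diagonal in the characters. Its eigenvalues are as follows.

- At $s_j$ and $cs_j$, the eigenvalues of $Q$ are $r-\gamma$ and $pr-\gamma$, so those of $M$ vanish.
- At $c$, the eigenvalue of $M$ is $q+\gamma-p\ge0$. It vanishes whenever $w_0>0$.
- At a character involving at least two styles, the eigenvalue of $P$ is at most $r^2\le\gamma$. Since $Q\succeq0$, that of $M$ is nonnegative.

Thus $f$ is certified. Its weight $w_0$ is zero exactly when $w_0(p-\gamma)\le0$, which is the stated bound on $m$. ∎
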